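# L^p Approximation by Sigma–Pi Neural Networks With Prescribed Thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study Sigma–Pi networks**

$$\sum_{j=1}^m c_j\,g\Big(a_j\prod_{i=1}^n(x_i-\theta_i^j)\Big)$$

**whose threshold vectors $\theta^j$ must lie in a given set $\Theta\subset\mathbb R^n$. For $\Theta=\mathbb R^n$, Luo and Shen characterized the activations $g$ that give density in $L^p$ on compact sets. We obtain the exact characterization for a class of sets that includes $\mathbb R^n$, every product of unbounded sets, and certain single sequences. For every $n\ge2$ we also find all sets $\Theta$ for which some activation gives density. The only exceptions are the subsets of the union of a shifted and rescaled arrangement $x_i=\pm x_j$ and an algebraic set of codimension at least two.**

***Index Terms*—$L^p$ approximation, reflection arrangement, restricted thresholds, Sigma–Pi neural network.**

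## I. Introduction

A basic problem about a neural network model is to decide which activations, and which sets of parameters, give universal approximation. Write $\pi(x)$ for the product of the coordinates of a vector $x$. A hidden unit of a Sigma–Pi network is a function

$$x\mapsto g\big(a\,\pi(x-\theta)\big),\qquad a\in\mathbb R\setminus\{0\},\ \theta\in\mathbb R^n. \tag{1}$$

Fix $1\le p<\infty$. We call a pair $(g,\Theta)$ *universal* if, for every compact $K\subset\mathbb R^n$, those units (1) with $\theta\in\Theta$ that belong to $L^p(K)$ span a dense subspace of $L^p(K)$. Put

$$\mathcal L_r=\operatorname{span}\{t^k(\ln|t|)^j:\ k=0,1,2,\dots,\ 0\le j<r\},\qquad \mathcal L_0=\{0\}.$$

For unrestricted thresholds, uniform approximation with continuous $g$ was settled by Pinkus [2] and by Chen and Wu [3]. Luo and Shen [1] proved, for $g\in L^p_{loc}(\mathbb R)$, that $(g,\mathbb R^n)$ is universal if and only if $g\notin\mathcal L_n$. Pinkus and Wajnryb [6] studied functions of a general polynomial, again with all shifts allowed.

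Restricted parameters have been studied for other models. For ridge networks see Hornik [5]. For radial functions, Lin and Pinkus [7] asked which sets of centers suffice. Agranovsky and Quinto [8] answered this in the plane: a set fails exactly when it lies in the union of a Coxeter system of lines and a finite set.

This paper treats restricted thresholds for Sigma–Pi networks. The first theorem contains the theorem of [1] as one case. The second solves the Sigma–Pi counterpart of the Lin–Pinkus problem in $L^p$, in every dimension $n\ge2$. Section II states the results, Section III contains the lemmas, and Section IV completes the proofs.

## II. Main Results

For a vector $\theta$ with nonzero coordinates, let $\theta^{-1}$ be the vector of their reciprocals. Call $\Theta\subset\mathbb R^r$ *thick* if every $C^\infty$ function on a neighborhood of $0$ that vanishes at all points $\theta^{-1}$, $\theta\in\Theta$, of that neighborhood has zero Taylor series at $0$.

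A product of unbounded sets is thick, by Rolle's theorem applied to one variable at a time. The sequence $(j^{\beta_1},\dots,j^{\beta_r})$, $j=1,2,\dots$, is thick if the $\beta_i>0$ are rationally independent, because distinct monomials then decay at distinct rates.

*Theorem 1:* Let $n\ge1$, $0\le r\le n$ and $\Theta=\Theta_0\times\Theta_1$. Assume that $\Theta_0$ is dense in $\mathbb R^{n-r}$, that $\Theta_1\subset\mathbb R^r$ is thick, and that no coordinate projection of $\Theta_1$ is dense in $\mathbb R$. (A factor of dimension zero is omitted.) Let $g\in L^p_{loc}(\mathbb R\setminus\{0\})$. Then $(g,\Theta)$ is universal if and only if $g$ is not a.e. equal to a function

$$u(t)+\operatorname{sgn}(t)\,v(t),\qquad u\in\mathcal L_n,\ v\in\mathcal L_r. \tag{2}$$

For $n\ge2$, $z\in\mathbb R^n$ and $\lambda\in(0,\infty)^n$, let

$$D(\lambda,z)=\bigcup_{i<j}\{x\in\mathbb R^n:\ \lambda_i(x_i-z_i)=\pm\lambda_j(x_j-z_j)\}.$$

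Call $\Theta$ *degenerate* if $\Theta\subset D(\lambda,z)\cup V$ for some $\lambda$, $z$ and some real algebraic set $V$ of dimension at most $n-2$.

Call a locally bounded measurable $g$ *complete* if no nonzero compactly supported $\omega\in L^1(\mathbb R)$ satisfies $\int g(at)\omega(t)\,dt=0$ for all $a\ne0$. Differentiation in $a$ shows that $e^t$, $\max(t-1,0)$ and the indicator of $(1,\infty)$ are complete.

*Theorem 2:* Let $n\ge2$ and let $\Theta\subset\mathbb R^n$ be arbitrary. The following are equivalent:

1) $(g,\Theta)$ is universal for some measurable $g$;
2) $(g,\Theta)$ is universal for every complete $g$;
3) $\Theta$ is not degenerate.

If the units carry a bias, all pairs $(g,\Theta)$ can be classified.

*Corollary 3:* Let $n\ge2$, $\Theta\subset\mathbb R^n$ and $g\in L^p_{loc}(\mathbb R)$. The functions $g(a\pi(x-\theta)+b)$ with $a\neq0$, $b\in\mathbb R$, $\theta\in\Theta$ that lie in $L^p(K)$ have dense span there for every compact $K$ if and only if $g$ is not a.e. a polynomial and $\Theta$ is not degenerate.

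*Remark 4:* The case $r=0$ of Theorem 1 gives the theorem of [1], with no integrability assumption at the origin. The case $r=n$ shows that the logistic function, $\tanh$ and the Gaussian are universal with integer thresholds, or with the single sequence above. The exceptional class grows strictly with $r$.

*Remark 5:* Any open piece of a sphere is nondegenerate. So is any hyperplane not of the form $x_i=cx_j+e$ with $c\ne0$, and any infinite subset of a circle in the plane.

Theorem 2 fails in the uniform norm. The surface $\theta_1\theta_2+\theta_2\theta_3+\theta_3\theta_1=-1$ is nondegenerate, but its units do not separate $(1,1,1)$ from $(-1,-1,-1)$.

Some hypothesis such as completeness is needed in 2). If $g$ is even and $\Theta=\{\theta_1=0\}$, every network is even in $x_1$.

## III. Notation and Lemmas

Write $x=(x',x_n)$ and $\Pi=\partial_1\cdots\partial_n$. Let $\mathcal F_n$ be the set of real, compactly supported, integrable functions on $\mathbb R^n$ that are not zero a.e. By the Weierstrass theorem, each of them has a nonzero moment. For $f\in\mathcal F_n$ put

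$$P_k(\theta)=P_k[f](\theta)=\int\pi(\theta-x)^kf(x)\,dx,\qquad\theta\in\mathbb C^n.$$

The coefficients of $P_k$ are nonzero multiples of the moments $\int x^\alpha f$ with $\max_i\alpha_i\le k$. Hence $P_k\ne0$ for large $k$.

An irreducible $Q\in\mathbb C[\theta]$ is a *divisor of $f$* if it divides $P_k$ for all large $k$. This relation is preserved by permutations of coordinates and by invertible real substitutions $x_i\mapsto c_ix_i+e_i$, made in both $x$ and $\theta$. We write $d_j$ for the degree of $Q$ in $\theta_j$, and $Q^{(j)}$ for the coefficient of $\theta_j^{d_j}$.

A *mirror* is a nonzero constant multiple of $\theta_i-c\theta_j-e$, where $i\ne j$, $c,e\in\mathbb R$ and $c\ne0$. Its reflection $\sigma$ replaces $(x_i,x_j)$ by $(cx_j+e,(x_i-e)/c)$. We say $f$ is *odd* in the mirror if $f\circ\sigma=-f$ a.e.

For $n\ge2$ let $f_j(x')=\int x_n^jf(x)\,dx_n$. Let $l$ be the least index with $f_l\ne0$, and put $f^\flat=f_l$. Then

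$$P_k[f](\theta)=\sum_{j=0}^k(-1)^j\binom kj\theta_n^{k-j}P_k[f_j](\theta'). \tag{3}$$

In any dimension, let $s_k=\pi^k\operatorname{sgn}\pi$. Differentiating $s_k$ exactly $k+1$ times in each variable gives a nonzero multiple of the Dirac measure. Hence, for compactly supported integrable $F$,

$$s_k*F=0\text{ on an open set}\ \Longrightarrow\ F=0\text{ a.e. on that set}. \tag{4}$$

By the choice of $l$, for $\theta'\in\mathbb R^{n-1}$ and $\theta_n\in\mathbb C$,

$$\int\operatorname{sgn}\pi(\theta'-x')\;\pi(\theta-x)^lf(x)\,dx=(-1)^l(s_l*f^\flat)(\theta'). \tag{5}$$

Let $I=I'\times I_n$ be any compact box containing $\operatorname{supp}f$. Let $U$ be the set of $\theta'\in\mathbb C^{n-1}$ for which $\pi(\theta'-I')$ lies in an open half-plane bounded by a line through $0$. The set $U$ is open, and it contains every point whose coordinates are all large enough in modulus. For real $\tau$ define the polynomial in $\theta'$

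$$C_k(\theta',\tau)=\int_{x_n>\tau}\pi(\theta'-x')^k(\tau-x_n)^kf(x)\,dx.$$

The goal of this section is Lemma 8, which says that every divisor is a mirror. Two ideas come from the radial problem [7], [8]: the use of moment polynomials and of the differential equation for the first nonzero one, and the use of a microlocal support theorem. We need the latter only in the plane. Lemma 1 is the case of plane curves in a theorem of Mazzucchelli, Salo and Tzou, which extends [10] and [11].

*Lemma 1 [9, Theorem 1.8]:* Let $X\subset\mathbb R^2$ be open and let $\Phi(x,u)$ be real analytic on $X\times(-\varepsilon,\varepsilon)$. Assume that for each $u$ the map $x\mapsto(\Phi,\partial_u\Phi)$ is injective with nonvanishing Jacobian. Let $F$ be integrable with compact support in $X$, let $x^0\in X$, and put $t_0=\Phi(x^0,0)$. Suppose that the image of $F\,dx$ under $\Phi(\cdot,u)$ vanishes on a fixed neighborhood of $t_0$ for all small $u$. If $F$ vanishes near $x^0$ on one side of the curve $\Phi(\cdot,0)=t_0$, then $F=0$ near $x^0$.

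*Lemma 2:* Let $\Gamma\subset\mathbb C$ be a closed sector with vertex $0$ and opening less than $180^\circ$, possibly a ray. Let $\nu$ be a finite complex measure with compact support in $\Gamma\cup(-\Gamma)$ and with $\nu(\{0\})=0$. If $\int t^k\,d\nu=0$ for all $k\ge k_0$, then

$$\int_\Gamma t^k\,d\nu=\int_{-\Gamma}t^k\,d\nu=0\qquad\text{for all }k\ge0.$$

*Proof:* Let $Y$ be the intersection of $\Gamma\cup(-\Gamma)$ with a large closed disk centered at $0$. Its complement is connected. Let $\zeta$ be the unit vector bisecting $\Gamma$. For $\delta>0$ put $h_\delta(t)=t^{k+1}(t+\delta\zeta)^{-k_0-1}$ on $\Gamma$, and $h_\delta=0$ on $-\Gamma$.

This function is continuous on $Y$ and holomorphic in its interior. By Mergelyan's theorem [12, Theorem 20.5] it is a uniform limit of polynomials on $Y$, so $\int t^{k_0}h_\delta\,d\nu=0$. Since $|t/(t+\delta\zeta)|\le1$ on $\Gamma$, dominated convergence as $\delta\to0$ gives $\int_\Gamma t^k\,d\nu=0$. The same argument applies to $-\Gamma$. ∎

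We apply Lemma 2 to the image $\nu_\theta$ of $f\,dx$ under $x\mapsto\pi(\theta-x)$. This measure has no mass at $0$, and its moments are the numbers $P_k(\theta)$.

*Lemma 3:* The real zero sets of all mirrors in which $f\in\mathcal F_n$ is odd lie in a single $D(\lambda,z)$.

*Proof:* Let $z_i$ and $\lambda_i^{-2}>0$ be the mean and variance of $x_i$ under the probability measure proportional to $|f|\,dx$. If $f$ is odd in $\theta_i-c\theta_j-e$, the reflection preserves this measure. Therefore $z_i=cz_j+e$ and $\lambda_i^{-2}=c^2\lambda_j^{-2}$. ∎

*Lemma 4:* Let $Q$ be a divisor of $f\in\mathcal F_n$ with $d_n\ge1$. In 2)–4) assume $n\ge2$.

1) $Q$ divides $P_k$ for every $k\ge0$. In particular, it divides a nonzero real polynomial $P$ none of whose monomials contains all $n$ variables.
2) Every irreducible factor of $Q^{(n)}$ is a divisor of $f^\flat$.
3) For $\theta'$ in a subset of $I'$ of positive measure, $Q^{(n)}(\theta')\ne0$ and all roots of $Q(\theta',\cdot)$ lie in $I_n$.
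4) If $\tau$ is real and an irreducible factor $q$ of $Q(\cdot,\tau)$ has a zero in $U$, then $q$ divides $C_k(\cdot,\tau)$ for every $k\ge0$.

*Proof:* 1) Let $Q(\theta)=0$ with $\theta'$ real. If $\theta_n\notin I_n$, choose a sector $\Gamma$ as in Lemma 2 containing the segment $\theta_n-I_n$. If $\theta_n\in I_n$, take $\Gamma=[0,\infty)$. In both cases Lemma 2 applies to $\nu_\theta$ and gives $P_k(\theta)=0$ for all $k\ge0$.

If $Q$ did not divide some $P_k$, their resultant in $\theta_n$ would be a nonzero polynomial vanishing at almost every real $\theta'$, which is impossible. Finally, $\Pi P_0=0$ and $\Pi P_k=k^nP_{k-1}$. So the first nonzero $P_k$ is annihilated by $\Pi$, and we take it as $P$.

2) By (3), for large $k$ the leading coefficient of $P_k[f]$ in $\theta_n$ is a nonzero multiple of $P_k[f^\flat]$. It is divisible by $Q^{(n)}$.

3) In the case $\theta_n\notin I_n$ above, $\pi(\theta-x)$ lies in $\Gamma$ or $-\Gamma$ according to the sign of $\pi(\theta'-x')$. Thus Lemma 2 and (5) give

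$$(s_l*f^\flat)(\theta')=0\quad\text{if }\theta'\text{ is real and }Q(\theta',\cdot)\text{ has a root outside }I_n. \tag{6}$$

The real $\theta'$ with $Q^{(n)}(\theta')\ne0$ that have such a root form an open set. By (4), $f^\flat=0$ a.e. on it. Hence almost every point at which $f^\flat\ne0$ has the asserted property.

4) Let $\theta'\in U$ be a zero of $q$, and choose $\Gamma\supset\pi(\theta'-I')$. For $\theta=(\theta',\tau)$, the value $\pi(\theta-x)$ lies in $\Gamma$ or $-\Gamma$ according to the sign of $\tau-x_n$. Lemma 2 gives $C_k(\theta',\tau)=0$. So $C_k(\cdot,\tau)$ vanishes on a nonempty open part of the irreducible complex hypersurface $q=0$, and hence on all of it. ∎

*Lemma 5:* Let $n\ge2$ and let $Q$ be a divisor of $f\in\mathcal F_n$ with all $d_i\ge1$. For each $j$, the monomial $M_j=\prod_{i\ne j}\theta_i^{d_i}$ occurs in $Q$, and no $\theta_j^mM_j$ with $m\ge1$ occurs.

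*Proof:* We may take $j=n$. Call a polynomial in $\theta'$ *full* if it has a monomial in which every variable attains its degree in that polynomial. A product is full exactly when each factor is full. We first show that $Q$ is full as a polynomial in $\theta'$ over $\mathbb C(\theta_n)$. Suppose not.

By Gauss's lemma, $Q$ is irreducible over $\mathbb C(\theta_n)$. Its irreducible factors over the algebraic closure are therefore conjugate up to scalars. They have the same monomials, so none is full.

Their coefficients lie in the function field of a complex curve. By the Bertini–Noether theorem [13], an absolutely irreducible polynomial over such a field stays irreducible when specialized at all but finitely many points of the curve. Its nonzero coefficients also stay finite and nonzero outside a finite set. Hence there is a finite set $T\subset\mathbb C$ such that, for $\tau\notin T$, no irreducible factor $q$ of $Q(\cdot,\tau)$ is full.

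Let $m$ be the vector of partial degrees of such a $q$. The polynomial $w^mq(w^{-1})$ vanishes at $0$ and is divisible by no $w_i$. So it has zeros arbitrarily near $0$ with all coordinates nonzero, and $q$ has a zero in $U$. By Lemma 4(4),

$$C_k(\theta',\tau)=0\quad\text{for all }k\ge0,\text{ whenever }Q(\theta',\tau)=0\text{ and }\tau\in\mathbb R\setminus T. \tag{7}$$

For almost every real $\theta'$, the polynomial $Q(\theta',\cdot)$ has a root $\tau\notin T$. If $\tau$ is not real, then $(s_l*f^\flat)(\theta')=0$ by (6).

If $\tau$ is real, put $\theta=(\theta',\tau)$. The image of $\operatorname{sgn}(\tau-x_n)f(x)\,dx$ under $x\mapsto\pi(\theta-x)$ is a compactly supported measure on $\mathbb R$. Its moments are $P_k(\theta)-2C_k(\theta',\tau)$, which vanish by (7), so the measure is zero. Integrating $t^l\operatorname{sgn}t$ against it gives the left side of (5). So again $(s_l*f^\flat)(\theta')=0$.

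Now (4) gives $f^\flat=0$, a contradiction. Thus $Q$ is full, and its lexicographically leading monomial is $M_n\theta_n^m$ for some $m\ge0$. This monomial divides the leading monomial of the polynomial $P$ in Lemma 4(1). Hence $m=0$. ∎

*Lemma 6:* Let $Q$ be a divisor of $f\in\mathcal F_2$ with $d_1,d_2\ge1$. Then $Q$ is a mirror and $f$ is odd in it.

*Proof:* By Lemma 4(1), $Q$ divides $A(\theta_1)-B(\theta_2)$ for some nonconstant real polynomials $A$ and $B$. Hence $Q^{(1)}$ and $Q^{(2)}$ are constants. Normalize $Q^{(2)}=1$. By Lemma 4(3), all roots of $Q(t,\cdot)$ are real for $t$ in a real set of positive measure, so $Q$ has real coefficients. Simple real roots persist under real perturbation, so all roots are real for $t$ in some open interval.

*Step 1: If $\phi$ is a bounded real analytic function on a bounded interval and $Q(t,\phi(t))=0$, then $|\phi'|$ lies between two positive constants.*

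The function $\rho(\theta)=\max_{x\in\operatorname{supp}f}|\pi(\theta-x)|$ is continuous and positive on $\mathbb R^2$. So there is a constant $C>1$ such that, for every point $\theta^*=(t,\phi(t))$ of the graph, the compact set

$$K^*=\{x\in\operatorname{supp}f:\ |\pi(\theta^*-x)|\ge\rho(\theta^*)/2\}$$

lies in $X=\{x:C^{-1}<|\theta_i^*-x_i|<C,\ i=1,2\}$. Suppose that $|\phi'(t)|\notin[(4C^2)^{-1},4C^2]$ for some $t$.

Put $y=(t+u,\phi(t+u))-x$, $\Phi(x,u)=y_1y_2$ and $\mu=\phi'(t+u)$. For small $u$ and $x\in X$ we have $(2C)^{-1}<|y_i|<2C$, and

$$(\Phi,\partial_u\Phi)=(y_1y_2,\ y_2+\mu y_1).$$

The Jacobian $y_2-\mu y_1$ does not vanish. If $y$ and $\tilde y$ have the same image, the pairs $(y_2,\mu y_1)$ and $(\tilde y_2,\mu\tilde y_1)$ have equal sums and equal products. The bounds exclude $\tilde y_2=\mu y_1$. Hence $\tilde y_2=y_2$, and then $\tilde y=y$.

All $P_k$ vanish on the graph, so the image of $f\,dx$ under $\Phi(\cdot,u)$ is zero. Replacing $f$ by $F=f\,1_{K^*}$ does not change this image near $\pm\rho(\theta^*)$ for small $u$. Let $x^0\in\operatorname{supp}f$ attain $\rho(\theta^*)$. Since $F=0$ where $|\Phi(\cdot,0)|>\rho(\theta^*)$, Lemma 1 gives $f=0$ near $x^0$. This contradiction proves Step 1.

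*Step 2: For every real $t$, all roots of $Q(t,\cdot)$ are real.*

Take a maximal open interval on which this holds, and suppose it has a finite endpoint $\tau$. On a short subinterval ending at $\tau$ the roots are simple, and they are bounded real analytic functions $\phi_1,\dots,\phi_{d_2}$. Let $\phi$ be one of them.

By Step 1, $\phi$ has a limit $\eta$ at $\tau$, and $|\phi(t)-\eta|$ is comparable to $|t-\tau|$. Since $A(t)=B(\phi(t))$, the zeros of $A-A(\tau)$ at $\tau$ and of $B-B(\eta)$ at $\eta$ have the same order $N$. Write these two functions as $\alpha^N$ and $\beta^N$, with $\alpha,\beta$ locally biholomorphic. Then $\beta(\phi(t))=\zeta\alpha(t)$ for a fixed $N$th root of unity $\zeta$.

Thus each $\phi_m$ extends holomorphically across $\tau$. Being real on one side of $\tau$, it is real on both. The identity $Q(t,s)=\prod_m(s-\phi_m(t))$ persists, which contradicts maximality. This proves Step 2. By symmetry, it also holds with the variables interchanged.

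*Step 3: Conclusion.*

For large $t$, the equation $B(s)=A(t)$ has at most two real solutions, and the roots of $Q(t,\cdot)$ are simple. So $d_2\le2$, and likewise $d_1\le2$. If $d_2=1$, the curve is the graph of a real polynomial of degree at most two that maps $\mathbb R$ onto $\mathbb R$. Then $Q$ is a mirror. The case $d_1=1$ is the same.

Suppose $d_1=d_2=2$. As $Q^{(1)}$ and $Q^{(2)}$ are constants, $Q$ has total degree two. Its quadratic part divides the top homogeneous part of $A-B$, which must therefore be $a\theta_1^N-b\theta_2^N$ with $ab\ne0$. So the two asymptotic slopes are distinct and have equal modulus. By Step 2 they are real. After a real translation, $Q=\theta_2^2-c^2\theta_1^2-\kappa$ with $c,\kappa$ real and nonzero. Setting $\theta_1=0$ or $\theta_2=0$ gives a nonreal root, contrary to Step 2.

Hence $Q$ is a mirror, and we may assume $Q=\theta_1-\theta_2$. From $P_k(u,u)=0$ for all $k\ge0$ and the binomial theorem,

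$$\int\big(x_1x_2-u(x_1+x_2)\big)^kf(x)\,dx=0\qquad\text{for all }k,u.$$

So $f$ is orthogonal to all symmetric polynomials. All moments of $f(x_1,x_2)+f(x_2,x_1)$ therefore vanish, and $f$ is odd. ∎

*Lemma 7:* For $\kappa\in\mathbb C$, the polynomial $Q=\theta_1\theta_2+\theta_2\theta_3+\theta_3\theta_1-\kappa$ is not a divisor of any $f\in\mathcal F_3$.

*Proof:* Suppose it is. Let $I=[-R,R]^3$ be the smallest such cube containing $\operatorname{supp}f$. Permutations and $x\mapsto-x$ preserve $Q$, so we may assume that the support meets $x_3=R$.

First let $\kappa=-R^2$. For $\theta'\in(-R,R)^2$ with $\theta_1+\theta_2\ne0$, the root of $Q(\theta',\cdot)$ is $-(R^2+\theta_1\theta_2)/(\theta_1+\theta_2)$. Its modulus exceeds $R$, because

$$R^2+\theta_1\theta_2\pm R(\theta_1+\theta_2)=(R\pm\theta_1)(R\pm\theta_2)>0.$$

This contradicts Lemma 4(3).

Now let $\kappa\ne-R^2$. For $\tau$ near $R$, the polynomial

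$$Q(\theta',\tau)=(\theta_1+\tau)(\theta_2+\tau)-(\kappa+\tau^2)$$

is irreducible. For $\tau=R$ it vanishes at $\theta_1=-R-\varepsilon$, $\theta_2=-R-(\kappa+R^2)/\varepsilon$. This point lies in $U$ for small $\varepsilon>0$. Keeping $\theta_1$ fixed and solving for $\theta_2$ gives a zero in $U$ for all $\tau$ near $R$. Also $C_k(\cdot,\tau)=0$ for $\tau\ge R$. By Lemma 4(4), there is $\delta>0$ such that $Q(\cdot,\tau)$ divides $C_k(\cdot,\tau)$ for all $k$ and all $\tau>R-\delta$.

We show by induction that $C_k=0$ for these $\tau$. This holds for $C_0$, which is constant in $\theta'$. If it holds for $C_{k-1}$, then $\partial_\tau\partial_1\partial_2C_k=k^3C_{k-1}=0$. As $C_k=0$ for large $\tau$, we get $\partial_1\partial_2C_k=0$. But the lexicographically leading monomial of a nonzero multiple of $Q(\cdot,\tau)$ contains both variables. Hence $C_k=0$.

Comparing coefficients, $\int_{x_3>\tau}(\tau-x_3)^k(x')^\alpha f\,dx=0$ for $k\ge\max_i\alpha_i$ and $\tau>R-\delta$. Differentiating $k+1$ times in $\tau$ gives $\int(x')^\alpha f(x',x_3)\,dx'=0$ for every $\alpha$ and a.e. $x_3>R-\delta$. Thus $f=0$ a.e. on $x_3>R-\delta$, contrary to the choice of $R$. ∎

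*Lemma 8:* Every divisor $Q$ of $f\in\mathcal F_n$ is a mirror in which $f$ is odd.

*Proof:* We use induction on $n$. For $n=1$ there are no divisors, since the polynomial $P$ of Lemma 4(1) would be a nonzero constant.

Let $n\ge2$. Suppose first that $Q$ omits a variable, say $\theta_n$. By (3), $Q$ is a divisor of each nonzero $f_j$. So $Q$ is a mirror and each $f_j$ is odd in it. Then all moments of $f+f\circ\sigma$ vanish, and $f$ is odd.

Suppose now that all $d_i\ge1$. Lemma 6 handles $n=2$, and we show that $n\ge3$ is impossible. By Lemma 4(2) and the induction hypothesis, $Q^{(n)}$ is a product of mirrors in which $f^\flat$ is odd. By symmetry, every $Q^{(j)}$ is a product of mirrors.

*The case $n\ge4$.* Put $S=d_1+\dots+d_{n-1}$. Each mirror contains exactly two variables, so the total degree of $Q^{(n)}$ is at most $S/2$. By Lemma 5, $Q^{(n)}$ has a monomial of degree $S-d_j$ for every $j<n$. For the smallest such $d_j$, this degree is at least $S(n-2)/(n-1)>S/2$, a contradiction.

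*The case $n=3$.* By Lemma 5, $Q^{(3)}$ contains $\theta_1^{d_1}$ and $\theta_2^{d_2}$. So its number of mirror factors equals both $d_1$ and $d_2$. By symmetry $d_1=d_2=d_3=d$.

The polynomial $Q^{(3)}$ divides the leading coefficient of $P$ in $\theta_3$, which is nonzero and has the form $A(\theta_1)-B(\theta_2)$. A repeated mirror factor would divide both $A'(\theta_1)$ and $B'(\theta_2)$. These would then vanish, which is impossible. So the $d$ mirrors are distinct.

By Lemma 3 applied to $f^\flat$, we have $d\le2$, and if $d=2$ the two mirrors have opposite slopes. Let $\gamma_j\ne0$ be the coefficient of $M_j$ in $Q$. If $d=2$, it follows that $\gamma_1/\gamma_2<0$. By symmetry $\gamma_2/\gamma_3<0$ and $\gamma_3/\gamma_1<0$. This is impossible, since the three ratios have product $1$.

Thus $d=1$, and by Lemma 5

$$Q=\gamma_1\theta_2\theta_3+\gamma_2\theta_1\theta_3+\gamma_3\theta_1\theta_2+\beta_1\theta_1+\beta_2\theta_2+\beta_3\theta_3+\beta_0.$$

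Normalize $\gamma_1=1$. Each $Q^{(j)}$ is a mirror, so all coefficients except possibly $\beta_0$ are real. The substitution $\theta_j\mapsto\gamma_j\theta_j$ makes the quadratic part a multiple of $\theta_1\theta_2+\theta_2\theta_3+\theta_3\theta_1$. This form is nondegenerate, so a real translation removes the linear terms. This contradicts Lemma 7. ∎

## IV. The Proofs of the Theorems

By the Hahn–Banach theorem, a subspace of $L^p(K)$ is dense if and only if no nonzero $f\in L^{p'}(K)$ annihilates it, where $1/p+1/p'=1$. Any such $f$, extended by zero, belongs to $\mathcal F_n$.

*The Proof of Theorem 1: Necessity:* Let $g$ have the form (2), with powers $t^k$, $k\le m$. For each of the last $r$ coordinates choose an open interval $J_i$ that misses the corresponding projection of $\Theta$. Choose the other open intervals $J_i$ arbitrarily. Take nonzero $\psi_i\in C_0^\infty(J_i)$ and put $f(x)=\prod_i\psi_i^{(m+1)}(x_i)$.

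Expand a unit using $\ln|a\pi(x-\theta)|=\ln|a|+\sum_i\ln|x_i-\theta_i|$. Each resulting term is a product of functions of one variable. In a term coming from $u$, some variable carries no logarithm. In a term coming from $v$, one of the last $r$ variables carries no logarithm, and $\operatorname{sgn}(x_i-\theta_i)$ is constant on its interval $J_i$. In both cases one factor is a polynomial of degree at most $m$ on $J_i$. So $f$ annihilates every unit.

*Sufficiency:* Suppose $g$ is not of the form (2), and let $f\in L^{p'}(K)$ annihilate the units. We show $f=0$. The argument adapts the differentiation method of [4] and the multiplicative smoothing used in [1] to thresholds near infinity. Put

$$\Lambda(w,x)=\prod_i(1-w_ix_i),\qquad E=t\frac d{dt},\qquad L_\alpha=\prod_i\prod_{j=0}^{\alpha_i-1}(E-j).$$

Then $\pi(x-\theta)=\pi(-\theta)\Lambda(\theta^{-1},x)$. For $h$ smooth near $s\ne0$, repeated differentiation gives

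$$\partial_w^\alpha\,h\big(s\Lambda(w,x)\big)\big|_{w=0}=(-x)^\alpha(L_\alpha h)(s). \tag{8}$$

*Case I: On one of the two half-lines, $g$ agrees a.e. with no member of $\mathcal L_n$.* Replacing $g(t)$ by $g(-t)$ if necessary, we take this half-line to be $(0,\infty)$.

As a polynomial in $E$, the operator $L_\alpha$ has nonnegative integer roots of multiplicity at most $n$. So every distributional solution of the Euler equation $L_\alpha y=0$ on $(0,\infty)$ lies in $\mathcal L_n$. Hence, given $\alpha$, there is $\psi\in C_0^\infty(0,\infty)$ with $\langle L_\alpha g,\psi\rangle\ne0$. The function $h(t)=\int g(bt)\psi(b)\,db$ is smooth for $t>0$, and $(L_\alpha h)(1)=\langle L_\alpha g,\psi\rangle$.

For small $w$ we have $1/2\le\Lambda(w,x)\le2$ on a box containing $K$. Let $w=\theta^{-1}$ be small, with $\theta\in\Theta$, and let $b>0$. Then $g(b\Lambda(w,x))$ is a unit, and an affine change of the variable $x_1$ shows that it lies in $L^p(K)$. By Fubini's theorem, the smooth function

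$$F(w)=\int h(\Lambda(w,x))f(x)\,dx$$

vanishes at all such $w$. Since $\Theta_0$ is dense and $\Theta_1$ is thick, $F$ has zero Taylor series at $0$. By (8), $\int x^\alpha f\,dx=0$. As $\alpha$ was arbitrary, $f=0$.

*Case II: $g=u+v\operatorname{sgn}$, with $u,v\in\mathcal L_n$ and $v\notin\mathcal L_r$.* Then $r<n$, and all units lie in $L^p(K)$.

The span of the functions $g(at)$, $a\ne0$, is finite dimensional and invariant under $E$ and under $t\mapsto-t$. Split it by generalized eigenspaces of $E$ and by parity. It then contains $\operatorname{sgn}(t)\,t^kq(\ln|t|)$ for some $k$ and some polynomial $q$ of degree at least $r$. Since $E-k$ acts by differentiating $q$, it also contains

$$h(t)=\operatorname{sgn}(t)\,t^k(\ln|t|)^r.$$

Write $x=(y,\xi)\in\mathbb R^{n-r}\times\mathbb R^r$ and fix $\eta\in\Theta_0$. The function

$$F(w)=\int h\big(\pi(\eta-y)\Lambda(w,\xi)\big)f(y,\xi)\,dy\,d\xi$$

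is smooth near $0\in\mathbb R^r$, as one sees by expanding the logarithm. It vanishes at the points $\theta^{-1}$, $\theta\in\Theta_1$, so its Taylor series at $0$ is zero.

Take $\alpha$ with $\alpha_1,\dots,\alpha_r\ge k+1$. Then $k$ is a root of $L_\alpha$ of multiplicity exactly $r$, so $L_\alpha h$ is a nonzero multiple of $t^k\operatorname{sgn}t$. By (8), the function $F_\alpha(y)=\int\xi^\alpha f(y,\xi)\,d\xi$ satisfies $(s_k*F_\alpha)(\eta)=0$. (For $r=0$ this holds directly, with $F_\alpha=f$.) By continuity $s_k*F_\alpha=0$ everywhere, and (4) gives $F_\alpha=0$. So all moments of $\pi(\xi)^{k+1}f$ vanish, and $f=0$. ∎

*The Proof of Theorem 2:* Complete activations exist, so 2) implies 1).

*1) implies 3):* Let $\Theta$ be degenerate. We construct a nonzero $f\in C_0^\infty(\mathbb R^n)$ such that

$$\int h(\pi(x-\theta))f(x)\,dx=0\qquad\text{for all }h\in C^\infty(\mathbb R),\ \theta\in\Theta. \tag{9}$$

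The image of $f\,dx$ under $\pi(\cdot-\theta)$ is then zero. Hence, for a box $K\supset\operatorname{supp}f$, the function $f$ annihilates every measurable function of $\pi(x-\theta)$ that lies in $L^p(K)$. This rules out 1).

We may assume $z=0$ and $\lambda=(1,\dots,1)$. Let $W$ be the finite group of maps that permute the coordinates and change an even number of signs. It preserves $\pi$ and contains the reflections in all hyperplanes $x_i=\pm x_j$. Enlarge $V$ so that it is $W$-invariant.

For $|\alpha|\le N$ we have

$$\partial_x^\alpha h(\pi(x-\theta))=\sum_{j=0}^Nh^{(j)}(\pi(x-\theta))\,R_{\alpha j}(x-\theta),$$

where the $R_{\alpha j}$ are polynomials of degree at most $nN$ that do not depend on $h$. We seek polynomials $c_\alpha(x)$, not all zero, such that

$$\sum_{|\alpha|\le N}c_\alpha(x)R_{\alpha j}(x-\theta)=0\qquad(0\le j\le N,\ \theta\in V,\ x\in\mathbb R^n). \tag{10}$$

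Since $\dim V\le n-2$, the restrictions to $V$ of polynomials of degree at most $nN$ form a space of dimension $O(N^{n-2})$. Expanding in a basis of this space turns (10) into $O(N^{n-1})$ homogeneous linear equations over $\mathbb R(x)$. There are $\binom{N+n}n$ unknowns. For large $N$ there is a nonzero solution, and we clear its denominators.

The nonzero operator $L=\sum c_\alpha\partial^\alpha$ annihilates $h(\pi(x-\theta))$ for all $\theta\in V$. Choose a ball disjoint from its images under the nonidentity elements of $W$. Choose a test function $\psi$ supported in it with $f_0=L^*\psi\ne0$, where $L^*$ is the formal adjoint. Put

$$f=\sum_{w\in W}\det(w)\,f_0\circ w\ne0.$$

Each summand satisfies (9) for $\theta\in V$, since $V$ is invariant. If $\theta$ lies on a hyperplane $x_i=\pm x_j$, the reflection in it preserves $\pi(x-\theta)$ and changes the sign of $f$. So (9) holds there too.

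*3) implies 2):* We first prove that

$$f\in\mathcal F_n\text{ and }P_k[f]=0\text{ on }\Theta\text{ for all }k\ \Longrightarrow\ \Theta\text{ is degenerate}. \tag{11}$$

Decompose the common complex zero set of the $P_k$, a proper algebraic subset of $\mathbb C^n$, into irreducible components. A component of dimension $n-1$ is the zero set of a divisor of $f$. By Lemmas 8 and 3, the real points of all such components lie in one $D(\lambda,z)$. The other components have dimension at most $n-2$. This proves (11).

Now let $g$ be complete, and suppose that a nonzero $f\in L^{p'}(K)$ annihilates the units. For $\theta\in\Theta$, the measure $\nu_\theta$ is absolutely continuous, because $\nabla\pi\ne0$ a.e. Its density is orthogonal to every $g(at)$, so $\nu_\theta=0$. Hence all $P_k(\theta)$ vanish, and $\Theta$ is degenerate by (11). ∎

*The Proof of Corollary 3:* A polynomial $g$ gives a finite-dimensional span. A degenerate $\Theta$ is excluded by the function $f$ in (9).

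Conversely, let $g$ be nonpolynomial and let a nonzero $f\in L^{p'}(K)$ annihilate the biased units. For fixed $a$ and $\theta$, Fubini's theorem shows that $g(a\pi(x-\theta)+b)$ lies in $L^p(K)$ for a.e. $b$. Given $k$, choose $\psi\in C_0^\infty(\mathbb R)$ with $\langle g^{(k)},\psi\rangle\ne0$, and put $h(t)=\int g(t+b)\psi(b)\,db$. Then $h^{(k)}(0)\ne0$, and

$$\int h(a\pi(x-\theta))f(x)\,dx=0\qquad(a\in\mathbb R,\ \theta\in\Theta).$$

Differentiating $k$ times at $a=0$ gives $P_k(\theta)=0$. By (11), $\Theta$ is degenerate. ∎

## V. Conclusion

The $L^p$ characterization of Sigma–Pi activations has been extended from free thresholds to lattices, products of unbounded sets and thick sequences, with the exact exceptional class in each case. In every dimension $n\ge2$, the threshold sets that permit universal approximation have been determined. For units with a bias this classifies all pairs $(g,\Theta)$ with $g\in L^p_{loc}(\mathbb R)$. Without a bias, we have not classified the pairs in which $g$ is not complete and $\Theta$ is a nondegenerate set outside the scope of Theorem 1.
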